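# The Limits of Exact Inversion in an Orthonormal Basis for Noisy Abel-Type Equations

Claude

*Autonomous unpublished manuscript*

Garza, Hall, and Ruymgaart solve a noisy Abel equation of index $0<\alpha<1$ by expanding the input in an arbitrary orthonormal basis and estimating the coefficients without bias through exact inversion of the operator. In their model, with a uniform random design on $[0,1]$, we determine the best order of the mean integrated squared error that any choice of basis can give. Suppose that the input $f$ is continuous with $f(1)\ne0$, and that the retained terms are selected in any nonrandom way. For $\alpha<1/2$, every basis has error at least $cn^{-1/(3-2\alpha)}$ for infinitely many sample sizes $n$, however smooth $f$ is. One basis attains this order for all $C^1$ inputs. For Wicksell's index $\alpha=1/2$ the corresponding order is $(n\log n)^{-1/2}$; we find the exact constant and one basis that attains it for all $C^2$ inputs. In particular, without a boundary condition on the input, no orthonormal basis gives the rate claimed for smooth wavelets when $\alpha<1/2$. For $\alpha>1/2$ there is no such loss. We also find the best order over $C^r$ balls when the orthonormal system may change with $n$.

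## 1. INTRODUCTION

Many procedures for noisy integral equations of the first kind saturate: beyond a certain point, extra smoothness of the input no longer reduces the error. For Tikhonov regularization and other spectral methods, the inputs that are recovered at a given rate have been characterized by Neubauer [12] and by Hohage and Weidling [10]. Rice and Rosenblatt [14] showed that behavior at the boundary can govern the global error of smoothing splines. Each of these results concerns a procedure tied to one eigenfunction system.

The method of Garza, Hall, and Ruymgaart [6] has no such tie. One takes any orthonormal basis, applies the inverse of the adjoint operator to its elements, and so obtains unbiased estimators of the Fourier coefficients of the input. Only the truncation or tapering of the series regularizes. The same coefficients occur in the dual least squares method [5, Sec. 3.3] and in Donoho's [2] wavelet-vaguelette decomposition. Extensions to dictionaries and frames are due to Pensky [13] and Ebner et al. [4].

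For the Abel equation, it is shown in [6] that a trigonometric system gives the optimal rate for the mean integrated squared error (MISE) over a class of inputs that vanish at both end points. The boundary restriction is treated there as a technical convenience. For $\alpha<1/2$, smooth wavelets are stated to give the classical optimal rate

$$\psi_n:=n^{-2r/(2r+3-2\alpha)}\tag{1.1}$$

for all inputs with $r$ continuous derivatives. The authors also raise the question of which orthonormal system is best [6, Remarks 2.1 and 3.1].

We answer this question for inputs that are free at the boundary. The table gives the best order of the maximal MISE over the unit ball of $C^r([0,1])$, $r\in\mathbb N$, with nonrandom truncation. In the two orthonormal columns, the order is attained and cannot be replaced by a smaller order. The last column is the order attained by a simple biorthogonal system.

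| Index | One orthonormal basis | Orthonormal system varying with $n$ | Biorthogonal system |
|---|---|---|---|
| $\alpha>1/2$ | $\psi_n$ | $\psi_n$ | $\psi_n$ |
| $\alpha=1/2$ | $\max\{\psi_n,(n\log n)^{-1/2}\}$ | $\psi_n$ | $\psi_n$ |
| $\alpha<1/2$ | $n^{-1/(3-2\alpha)}$ | $\max\{\psi_n,n^{-1/(2-2\alpha)}\}$ | $\psi_n$ |

The lower bounds other than $\psi_n$ hold at each single continuous input with $f(1)\neq0$, such as $f(x)=x$. They hold even if the system and the retained terms are chosen with knowledge of $f$. At $\alpha=1/2$, the index of Wicksell's problem, the result is exact. For $f\in C^2$ with output $g$, error variance $\sigma^2$, and the best nonrandom choice of terms,

$$\min_{\text{bases}}\ \limsup_{n\to\infty}\sqrt{n\log n}\;\mathrm{MISE}=|f(1)|\sqrt{\frac{8(\sigma^2+g(1)^2)}{\pi}}.\tag{1.2}$$

One basis, built from linear splines and a reciprocal logarithm, attains the minimum for all such $f$.

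It is well known that for $\alpha\le1/2$ the range of an Abel operator, and hence that of its adjoint, carries a boundary condition; see Gorenflo and Yamamoto [7]. Hall, Paige, and Ruymgaart [8] found that wavelet estimators for Abel-type equations suffer considerably more from a jump at the origin than from a jump elsewhere. Pensky [13, Sec. 3] computed the rate obtained when the input itself belongs to the dictionary. These results leave open whether a specially designed orthonormal basis can overcome the boundary condition. We know of no earlier lower bound that rules this out.

Section 2 introduces the model and gives a barrier at $n^{-1/2}$ that is valid for general operators. Fixed bases are treated in Section 3, and the last two columns of the table in Section 4.

## 2. PRELIMINARIES

As in [6], we observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where

$$Y=g(X)+\varepsilon,\qquad g(x)=(Kf)(x):=\frac1{\Gamma(1-\alpha)}\int_0^x\frac{f(u)}{(x-u)^\alpha}\,du.\tag{2.1}$$

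Here $X$ is uniform on $[0,1]$, and $\varepsilon$ is independent of $X$ with mean $0$ and variance $0<\sigma^2<\infty$. The normalization in [6] has $\Gamma(\alpha)$ in place of $\Gamma(1-\alpha)$. This affects no rate and makes no difference at $\alpha=1/2$.

The input $f$ is always continuous, so $g$ and $\rho:=(\sigma^2+g^2)^{1/2}$ are continuous too. Their values at $x=1$ are denoted by $f_*$, $g_*$, and $\rho_*$. We write

$$\beta:=1-\alpha,\qquad \gamma:=\frac1{2\beta+1}=\frac1{3-2\alpha},\qquad \mathcal B^r:=\Big\{f\in C^r:\max_{j\le r}\|f^{(j)}\|_\infty\le1\Big\}.$$

Norms and inner products are those of $L^2([0,1])$. Generic positive constants $c,C$ may depend on $\alpha,r,\sigma$ and, in statements about a single input, on that input.

*From now on all functions are written in the variable $y=1-x$*, and we keep the same letters. Thus $f_*=f(0)$ and $\rho_*=\rho(0)$. The adjoint of $K$ becomes $K^*=I^\beta$, where

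$$(I^\mu w)(y):=\frac1{\Gamma(\mu)}\int_0^y(y-s)^{\mu-1}w(s)\,ds.$$

It is bounded by Young's inequality, and injective because $I^{1-\beta}I^\beta=I^1$. Let $\mathcal D:=K^*(L^2)$ and $T:=(K^*)^{-1}:\mathcal D\to L^2$. If $u$ is absolutely continuous with $u(0)=0$, and $I^{1-\beta}u'\in L^2$, then $u\in\mathcal D$ and

$$Tu=I^{1-\beta}u'.\tag{2.2}$$

For $u\in\mathcal D$, the statistic

$$Z(u):=\frac1n\sum_{i=1}^nY_i\,(Tu)(X_i)$$

has mean $\langle Kf,Tu\rangle=\langle f,u\rangle$. By (2.2), this is the empirical Fourier coefficient of [6, (3.5)]. Its variance satisfies

$$n\operatorname{var}Z(u)=\|\rho Tu\|^2-\langle f,u\rangle^2\ge\sigma^2\|Tu\|^2.\tag{2.3}$$

We call an orthonormal system *admissible* if its elements lie in $\mathcal D$. This is the condition that the empirical coefficients have finite variance; see also Remark 3.3.

Let $V\subset\mathcal D$ be a finite-dimensional space with orthonormal basis $(e_k)$ and orthogonal projection $P_V$. The quantities

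$$\hat f_V:=\sum_kZ(e_k)e_k,\qquad\tau(V):=\sum_k\|Te_k\|^2,\qquad\tau_\rho(V):=\sum_k\|\rho Te_k\|^2$$

do not depend on the basis of $V$. From (2.3) we obtain

$$\|f-P_Vf\|^2+\frac{\sigma^2\tau(V)}n\le E\|\hat f_V-f\|^2\le\|f-P_Vf\|^2+\frac{\tau_\rho(V)}n.\tag{2.4}$$

Moreover, $\tau_\rho(V)\le C\tau(V)$ uniformly for $f\in\mathcal B^r$. Since $\tau(V)$ is the squared Hilbert–Schmidt norm of $T$ on $V$,

$$\|Tu\|^2\le\tau(V)\|u\|^2,\qquad u\in V.\tag{2.5}$$

For the same reason, if $b_1,\dots,b_d$ span $V$ and $\|\sum a_ib_i\|^2\ge\lambda\sum a_i^2$ for all $a$, with $\lambda>0$, then

$$\tau(V)\le\lambda^{-1}\sum_i\|Tb_i\|^2.\tag{2.6}$$

We need two standard estimates. The first is an inequality of Hardy; cf. [9, Theorem 329].

**Lemma 2.1.** *Let $u\in\mathcal D$, and let $p\in L^2$ vanish outside $[0,a]$. With $H_\beta:=\sqrt\pi/\Gamma(\beta+1/2)$,*

$$|\langle u,p\rangle|\le\frac{H_\beta}{\min_{[0,a]}\rho}\,\|\rho Tu\|\,\|y^\beta p\|.\tag{2.7}$$

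*Proof.* With $w=Tu$ we have $y^{-\beta}u(y)=\Gamma(\beta)^{-1}\int_0^1(1-s)^{\beta-1}w(sy)\,ds$. In $L^2([0,a])$, the norm of $w(s\,\cdot)$ is at most $s^{-1/2}$ times that of $w$. By Minkowski's inequality, the norm of $y^{-\beta}u$ in this space is at most $H_\beta$ times that of $w$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.2.** *(i) Let $0<\mu<1$, and let $u$ be absolutely continuous with $u(0)=0$ and $u'\in L^2$. Then*

$$\|I^{1-\mu}u'\|\le\sqrt2\,\|u\|^{1-\mu}\|u'\|^\mu.\tag{2.8}$$

*In particular $u\in\mathcal D$, and for $\mu=\beta$ this bounds $\|Tu\|$.*

*(ii) Let $\beta<1/2$. If $u$ is a polynomial of degree less than $r$ on an interval of length $\ell$ and vanishes elsewhere, then $u\in\mathcal D$ and $\|Tu\|\le C\ell^{-\beta}\|u\|$.*

*Proof.* (i) Extend $u$ by reflection to $[1,2]$ and by zero outside $[0,2]$. For $\delta>0$, the kernel $k_\delta(y)=y^{-\mu}\exp(-\delta y)1_{\{y>0\}}/\Gamma(1-\mu)$ has Fourier transform $(\delta+i\xi)^{\mu-1}$. Hence, with $\mathscr F$ the Fourier transform,

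$$\int_{\mathbb R}|k_\delta*u'|^2\le\frac1{2\pi}\int_{\mathbb R}|\xi|^{2\mu}|\mathscr Fu(\xi)|^2\,d\xi.\tag{2.9}$$

Apply Hölder's inequality on the right and let $\delta\downarrow0$.

(ii) Extend $u$ by zero, so that $u'$ is a finite measure, and take $\mu=\beta$. Then $k_\delta*u'\to k_0*u'$ in $L^2([0,1])$, and $I^\beta(k_0*u')=u$. Since $|\mathscr Fu(\xi)|\le C\|u\|\ell^{-1/2}\min(\ell,|\xi|^{-1})$, the claim follows from (2.9). ∎

Now fix an admissible orthonormal system $\mathbf e=(e_k)$, not necessarily complete, and let $P$ be the projection onto its closed span. Put $f_k:=\langle f,e_k\rangle$ and $v_k:=n\operatorname{var}Z(e_k)$. Following Donoho and Johnstone [3], we consider the ideal risk

$$R_n(f,\mathbf e):=\inf_SE\Big\|\sum_{k\in S}Z(e_k)e_k-f\Big\|^2=\|f-Pf\|^2+\sum_k\min(f_k^2,v_k/n),\tag{2.10}$$

where $S$ runs over all finite nonrandom sets. It bounds from below the MISE of every truncation of the series.

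If $Pf\ne f$, then $R_n$ stays away from zero and our lower bounds are trivial. In proving them we therefore assume $Pf=f$, and we discard the indices with $f_k=0$. Set $s_k:=\|\rho Te_k\|$ and $t_k:=s_k^2/f_k^2$. Roughly, $t_k$ is the sample size at which the $k$th term becomes worth including. Define

$$A(t):=\sum_{t_k\le t}|f_k|s_k,\qquad B(t):=\sum_{t_k>t}f_k^2,\qquad Q(t):=\sum_kf_k^2\min(1,t_k/t).$$

The functions $B$ and $Q$ are nonincreasing and bounded by $\|f\|^2$. Because $s_k^2=v_k+f_k^2$,

$$B(t)\le Q(t)=\frac1t\int_0^tB(s)\,ds,\qquad R_n\le Q(n)\le R_n+\frac{\|f\|^2}n.\tag{2.11}$$

Because $|f_k|s_k=\frac12f_k^2\int_0^{t_k}s^{-1/2}ds$,

$$A(t)\le\frac12\int_0^tB(s)s^{-1/2}\,ds<\infty.\tag{2.12}$$

**Theorem 2.1.** *If $f\notin\mathcal D$, then $\sum_nn^{-1/2}R_n(f,\mathbf e)=\infty$ for every admissible orthonormal system $\mathbf e$.*

*Proof.* Suppose that the series converges. By (2.11) and (2.12), $A$ is bounded, so $\sum|f_k|\|Te_k\|\le\sigma^{-1}\sum|f_k|s_k<\infty$. Thus $w=\sum f_kTe_k$ converges in $L^2$, and $K^*w=f$. ∎

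**Remark 2.1.** This proof applies to any bounded operator $K$ with injective adjoint and any input with bounded output. If $0\ne f\in\mathcal D$, the system consisting of $f/\|f\|$ gives $R_n=O(1/n)$. So either some system recovers $f$ at the parametric rate, or no system gives $O(n^{-1/2-\delta})$ for any $\delta>0$.

## 3. BEST ERROR RATE FOR A FIXED ORTHONORMAL BASIS

Take an increasing sequence of finite-dimensional subspaces of $\mathcal D$ with dense union. The Gram–Schmidt procedure yields an admissible orthonormal basis in which each of these subspaces is spanned by an initial segment. For upper bounds it therefore suffices to construct such subspaces.

Let $m_1\le m_2\le\cdots$ be positive integers. Let $\Delta$ be the partition of $(0,1]$ that divides each interval $[2^{-j},2^{1-j}]$ into $m_j$ equal cells. Let $\zeta$ be continuous and strictly increasing on $[0,1]$, linear on each cell, with $\zeta(0)=0$.

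For a knot $h\le1/2$ of $\Delta$, obtain a partition $\Delta_h$ of $[h,1]$ by bisecting each cell of $\Delta$ in $[h,1]$ until its pieces have length at most $\sqrt h$. Define

$$V_h:=\{u\in C([0,1]):\ u\text{ is a multiple of }\zeta\text{ on }[0,h]\text{ and linear on each cell of }\Delta_h\}.\tag{3.1}$$

These spaces increase as $h$ decreases, because $\zeta$ is linear on the cells of $\Delta$.

Let $V_h^0$ consist of the elements of $V_h$ that vanish on $[0,h]$. It is spanned by the hat functions $b_1,b_2,\dots$ at the knots greater than $h$. The space $V_h$ has one further basis function $b_0$, which equals $\zeta/\zeta(h)$ on $[0,h]$ and vanishes at the knots greater than $h$. Write $m:=m_j$, where $2^{-j}\le h<2^{1-j}$. The first cell of $\Delta_h$ has length between $h/(2m)$ and $h/m$.

On a cell of length $\ell$, a linear function with end values $a,b$ has squared norm $\ell(a^2+ab+b^2)/3\ge\ell(a^2+b^2)/6$. Hence the normalized hat functions satisfy the hypothesis of (2.6) with $\lambda=1/2$. By (2.8), $\|Tb_i\|^2/\|b_i\|^2\le C\ell^{-2\beta}$, where $\ell$ is the length of the shortest cell in the support of $b_i$. Every cell of $\Delta_h$ either belongs to $\Delta$ or has length greater than $\sqrt h/2$. For $\beta\ge1/2$ it follows that

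$$\tau(V_h^0)\le C\Big\{h^{-\beta-1/2}+\sum_{i\le j}m_i(2^im_i)^{2\beta}\Big\}\le Cm^{2\beta+1}h^{-2\beta}.\tag{3.2}$$

**Theorem 3.1.** *(a) For $\alpha>1/2$ and $r\in\mathbb N$, there is an admissible orthonormal basis whose suitably truncated series has MISE $O(\psi_n)$ uniformly on $\mathcal B^r$.*

*(b) For $\alpha\le1/2$, there is an admissible orthonormal basis whose suitably truncated series has MISE $O(n^{-\gamma})$ uniformly on $\mathcal B^1$.*

*Proof.* (a) Let $V$ consist of all piecewise polynomials of degree less than $r$ on $N=2^M$ equal intervals. These nested spaces give Alpert's [1] basis, which for $r=1$ is the Haar basis used in [6]. Lemma 2.2(ii) yields $\tau(V)\le CN^{2\beta+1}$, and Taylor's formula yields $\|f-P_Vf\|\le CN^{-r}$. Use (2.4) with $N\asymp n^{1/(2r+2\beta+1)}$.

(b) Take $m_j=1$ and $\zeta(y)=y$. Then $b_0$ is also a hat function, and the argument for (3.2) gives $\tau(V_h)\le Ch^{-2\beta}$. The element of $V_h$ that interpolates $f\in\mathcal B^1$ at the knots of $\Delta_h$ has error at most $\sqrt h$ on $[h,1]$ and at most $2$ on $[0,h]$. So the union of the spaces is dense, and the MISE is at most $C(h+h^{-2\beta}/n)$. Take $h\asymp n^{-\gamma}$. ∎

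For $\alpha=1/2$, part (b) gives $n^{-1/2}$. One can do better by letting $\zeta$ approach zero logarithmically, a device familiar from capacity estimates in critical Sobolev spaces. Put

$$\Lambda(f):=\sqrt{8/\pi}\;|f_*|\,\rho_*.$$

**Theorem 3.2.** *Let $\alpha=1/2$. There is an admissible orthonormal basis $\mathbf e$ with the following property. For each $\theta>0$ there are truncation points, depending only on $n$ and $\theta$, such that the truncated series $\hat f$ satisfies*

$$\limsup_{n\to\infty}\sqrt{n\log n}\;E\|\hat f-f\|^2\le\sqrt2\Big(\theta f_*^2+\frac{\rho_*^2}{\pi\theta}\Big)\quad\text{for all }f\in C^2,\tag{3.3}$$

*and has MISE $O((n\log n)^{-1/2})$ uniformly on $\mathcal B^2$. In particular, $\limsup_n\sqrt{n\log n}\,R_n(f,\mathbf e)\le\Lambda(f)$ for all $f\in C^2$.*

*Proof.* Take $m_j=\lceil j^{1/4}\rceil$, and let $\zeta$ interpolate $\zeta_0(y):=1/(1-\log y)$ at the knots of $\Delta$. Put $L:=1-\log h$. Then $m\asymp L^{1/4}$, and $b_0=L\zeta$ on $[0,h]$. Limits below are taken as $h\to0$.

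We have $\zeta_0'=\zeta_0^2/y$. A cell $[a,b]\subset(0,h]$ satisfies $b-a\le a/m$ and $\zeta_0(b)\le2\zeta_0(a)$. Since $\zeta_0\le1/L$ on $(0,h]$, it follows that uniformly on this interval

$$b_0=L\zeta_0\Big\{1+O\Big(\frac1{mL}\Big)\Big\},\qquad0\le b_0'(y)\le CL\,\frac{\zeta_0(y)^2}y.\tag{3.4}$$

*The bias.* By (3.4), for $0<s\le1$,

$$L\{1-b_0(hs)\}=\frac{L\log(1/s)}{L+\log(1/s)}+O(1/m).$$

This tends to $\log(1/s)$ and is dominated by $\log(1/s)+C$. Since $\int_0^1(\log(1/s)-1)^2ds=1$, we obtain

$$\int_0^hb_0^2\sim h,\qquad\int_0^h\{1-(1+L^{-1})b_0\}^2\sim\frac h{L^2}.\tag{3.5}$$

Approximate $f\in C^2$ by its interpolant in $V_h$ at the knots of $\Delta_h$, plus $f(h)b_0/L$. On $[h,1]$ the error has $L^2$ norm $O(h+L^{-1}\sqrt{h/m})=o(\sqrt h/L)$. On $[0,h]$ the error equals $f(h)\{1-(1+L^{-1})b_0\}+O(h)$. Therefore

$$\|f-P_{V_h}f\|^2\le(f_*^2+o(1))\,h/L^2,\tag{3.6}$$

uniformly on $\mathcal B^2$. In particular, the union of the spaces is dense.

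*The variance.* Let $w:=I^{1/2}b_0'$. For $y\le h$,

$$\sqrt\pi\,w(y)=y^{-1/2}b_0(y)+\int_0^y\{(y-s)^{-1/2}-y^{-1/2}\}\,b_0'(s)\,ds.$$

By (3.4) and the monotonicity of $\zeta_0$, the integral lies between $0$ and

$$CL\zeta_0(y)^2y^{-1/2}\int_0^1\{(1-s)^{-1/2}-1\}\frac{ds}s\le C\zeta_0(y)y^{-1/2}.$$

Thus $w(y)=(1+O(1/L))L\zeta_0(y)(\pi y)^{-1/2}$ on $(0,h]$. Since $\int_0^h\zeta_0^2\,dy/y=1/L$,

$$\int_0^hw^2\sim L/\pi.\tag{3.7}$$

For $h<y\le4h$, the increasing part of $b_0$ contributes at most $w(h)\le Ch^{-1/2}$ to $|w(y)|$. The decreasing part is linear on a cell of length at least $h/(2m)$ and contributes at most $C(m/h)^{1/2}$. For $y>4h$, integration by parts gives $|w(y)|\le Chy^{-3/2}$, because $0\le b_0\le1$ and $b_0$ vanishes beyond $2h$. Hence $\int_h^1w^2=O(m)$. Together with (2.2) and (3.7), this shows that $b_0\in\mathcal D$ and

$$\|\rho Tb_0\|^2\sim\rho_*^2L/\pi.$$

Let $u$ be the projection of $b_0$ onto $V_h^0$. Then $\|u\|^2\le\int_h^1b_0^2\le h/m$, so (2.5) and (3.2) give $\|Tu\|^2\le Cm=o(L)$. The function $z:=b_0-u$ spans the orthogonal complement of $V_h^0$ in $V_h$. It equals $b_0$ on $[0,h]$, so $\|z\|^2\ge(1+o(1))h$ by (3.5). Using (3.2) and $m^2=o(L)$, we find

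$$\tau_\rho(V_h)=\tau_\rho(V_h^0)+\frac{\|\rho Tz\|^2}{\|z\|^2}\le\Big(\frac{\rho_*^2}\pi+o(1)\Big)\frac Lh.\tag{3.8}$$

The same calculation without the weight $\rho$ gives $\tau(V_h)\le CL/h$.

*The choice of $h$.* Ratios of consecutive knots tend to $1$. We can therefore choose knots $h\sim\theta n^{-1/2}(\frac12\log n)^{3/2}$, and then $L\sim\frac12\log n$. Inserting (3.6) and (3.8) in (2.4) proves (3.3). The bound for $\tau(V_h)$ gives the uniform statement. Finally, the infimum over $\theta$ of the right side of (3.3) is $\Lambda(f)$. ∎

We now show that no other system does better.

**Theorem 3.3.** *Let $f$ be continuous with $f_*\ne0$, and let $\mathbf e$ be any admissible orthonormal system.*

*(a) If $\alpha<1/2$, then, with $c_\alpha>0$ depending only on $\alpha$,*

$$\limsup_{n\to\infty}n^{\gamma}R_n(f,\mathbf e)\ge c_\alpha\big(\sigma|f_*|^{2\beta}\big)^{2\gamma}.$$

*(b) If $\alpha=1/2$, then*

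$$\limsup_{n\to\infty}\sqrt{n\log n}\;R_n(f,\mathbf e)\ge\Lambda(f).$$

*Proof.* In each case we may assume that the upper limit is finite. Let $D$ be any larger number.

(a) By (2.11) and monotonicity, $B(t)\le Dt^{-\gamma}$ for all large real $t$. Since $\gamma<1/2$, (2.12) gives

$$A(t)\le(1+o(1))\,\frac D{1-2\gamma}\,t^{1/2-\gamma}.$$

Let $p=h^{-1}1_{[0,h]}$ and expand $\langle f,p\rangle=\sum f_k\langle e_k,p\rangle$. Apply (2.7) to the terms with $t_k\le t$, and Bessel's inequality to the others. This yields

$$|\langle f,p\rangle|\le\sigma^{-1}H_\beta h^{\beta-1/2}A(t)+h^{-1/2}B(t)^{1/2}.$$

Take $h=4Df_*^{-2}t^{-\gamma}$ and let $t\to\infty$. The left side tends to $|f_*|$, and the last term is at most $|f_*|/2$. Because $\gamma(\beta-1/2)=1/2-\gamma$, the powers of $t$ in the remaining term cancel, and

$$\frac{|f_*|}2\le\frac{H_\beta}{\sigma(1-2\gamma)}\Big(\frac{4D}{f_*^2}\Big)^{\beta-1/2}D.$$

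Solving for $D$ proves (a).

(b) Now

$$B(t)\le Q(t)\le D(t\log t)^{-1/2}\tag{3.9}$$

for all large $t$. We test $f$ on many scales simultaneously. For $j\ge1$, put

$$p_j(y):=\frac{1_{(2^{-j-1},\,2^{-j}]}(y)}{y\log(1/y)}.$$

Then $\int p_j=\log((j+1)/j)$ and $\|p_j\|^2\le C2^jj^{-2}$. By the continuity of $f$,

$$\sum_{j<J}\langle f,p_j\rangle=(f_*+o(1))\log J\quad\text{as }J\to\infty.\tag{3.10}$$

In the expansion of $\langle f,p_j\rangle$, the terms with $t_k>4^j$ contribute at most $B(4^j)^{1/2}\|p_j\|\le Cj^{-5/4}$ in absolute value. These bounds are summable in $j$. Collecting the other terms gives

$$\sum_{j<J}\langle f,p_j\rangle=\sum_{t_k\le4^J}f_k\langle e_k,q_k\rangle+O(1),\qquad q_k:=\sum_{j<J,\ 4^j\ge t_k}p_j.\tag{3.11}$$

The function $q_k$ vanishes outside $[0,a_k]$, where $a_k:=\min(1/2,t_k^{-1/2})$, and

$$\|y^{1/2}q_k\|^2\le\int_0^{a_k}\frac{dy}{y\log^2(1/y)}=\frac1{\log(1/a_k)}.$$

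Fix $\eta>0$ and apply (2.7) with $H_{1/2}=\sqrt\pi$. Since $\rho$ is continuous, there is a number $t_0\ge4$, independent of $J$, such that

$$|\langle e_k,q_k\rangle|\le(1+\eta)\frac{\sqrt{2\pi}}{\rho_*}\,\frac{s_k}{\sqrt{\log t_k}}\quad\text{whenever }t_k>t_0.$$

For any fixed $t_0$, the terms with $t_k\le t_0$ contribute at most $CA(t_0)$ to (3.11), again by (2.7). Since $|f_k|s_k=f_k^2\sqrt{t_k}$, we conclude from (3.10) that

$$(|f_*|+o(1))\log J\le(1+\eta)\frac{\sqrt{2\pi}}{\rho_*}\sum_{t_0<t_k\le4^J}f_k^2\sqrt{\frac{t_k}{\log t_k}}.\tag{3.12}$$

It remains to bound this sum in terms of $Q$. The substitution $t=su$ and Fatou's lemma show that

$$\liminf_{s\to\infty}\sqrt{\frac{\log s}s}\int_2^{s^2}\frac{\min(1,s/t)}{\sqrt{t\log t}}\,dt\ge\int_0^\infty\frac{\min(1,1/u)}{\sqrt u}\,du=4.$$

Apply this with $s=t_k$, enlarging $t_0$ if necessary. By (3.9), the sum in (3.12) is at most

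$$\frac{1+\eta}4\int_2^{16^J}\frac{Q(t)}{\sqrt{t\log t}}\,dt\le\frac{1+\eta}4(D+o(1))\log J.$$

Divide (3.12) by $\log J$, let $J\to\infty$, and then let $\eta\downarrow0$. We obtain $|f_*|\le\sqrt{2\pi}\,D/(4\rho_*)$, that is, $D\ge\Lambda(f)$. ∎

Theorems 3.2 and 3.3(b) together prove (1.2).

**Remark 3.1.** For $\alpha<1/2$ we have $\psi_n=o(n^{-\gamma})$ for every $r\ge1$. The linear estimators from a multiresolution analysis are partial sums in a single orthonormal system. Hence the conclusion of [6, Theorem 4.1] fails for every smooth input with $f_*\neq0$, and no boundary correction that preserves orthonormality can restore it. The step that fails is the bias estimate in [6, (4.5)]. The trigonometric result of [6] is unaffected, because its inputs have $f_*=0$.

**Remark 3.2.** Neither tapering nor thresholding improves the orders in Theorem 3.3. With any nonrandom weight on $Z(e_k)$, the risk in the $k$th coordinate is at least $f_k^2v_k/(nf_k^2+v_k)$. So the MISE of a tapered series is at least $R_n/2$.

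Next fix $\lambda>1$. Consider any estimator in the closed span of $\mathbf e$ whose $k$th coefficient is zero whenever $|Z(e_k)|\le\lambda\sqrt{v_k/n}$. If $t_k>Cn$ with $C$ large enough, then $|f_k|\le\frac12(\lambda-1)\sqrt{v_k/n}$. By Chebyshev's inequality, that coefficient is then set to zero with probability at least $1-4/(\lambda+1)^2$. Thus the MISE is at least $cB(Cn)$. If it were $o(n^{-\gamma})$ in case (a), or $o((n\log n)^{-1/2})$ in case (b), then by (2.11) the same would be true of $Q(n)$ and $R_n$, a contradiction.

**Remark 3.3.** For Gaussian errors, other unbiased coefficient estimators do not improve the orders either. Let $U$ be unbiased for $\langle f,u\rangle$ at all continuous inputs, with finite variance at $f$. For continuous $p$, the chi-square divergence of the sample law at $f+tp$ from that at $f$ is $(1+o(1))nt^2\|Kp\|^2/\sigma^2$ as $t\to0$. The Cauchy–Schwarz inequality gives

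$$\sigma^2\langle p,u\rangle^2\le n\operatorname{var}(U)\,\|Kp\|^2.$$

By the Riesz representation theorem, $u\in\mathcal D$ and $n\operatorname{var}U\ge\sigma^2\|Tu\|^2$. So admissibility is necessary, and $\operatorname{var}U\ge\sigma^2\|\rho\|_\infty^{-2}\operatorname{var}Z(u)$.

**Remark 3.4.** The form of the kernel enters Theorem 3.3 only through (2.7). With a different constant, that inequality holds whenever $|K^*w|\le CI^\beta|w|$. The lower bounds therefore keep their orders for every Volterra operator with injective adjoint whose kernel is bounded in absolute value by a multiple of the Abel kernel.

## 4. SOME GAINS WHEN THE SYSTEM VARIES OR IS NOT ORTHOGONAL

Theorem 3.3 uses the fact that the same system serves at all sample sizes. We now allow a new finite-dimensional space $V\subset\mathcal D$ for each $n$. Put

$$\epsilon_n:=\max\{\psi_n,\ n^{-1/(2\beta)}\}.$$

For $\alpha\ge1/2$ this is just $\psi_n$.

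**Theorem 4.1.** *For $0<\alpha<1$ and $r\in\mathbb N$, there are spaces $V_n\subset\mathcal D$ such that $\sup_{f\in\mathcal B^r}E\|\hat f_{V_n}-f\|^2=O(\epsilon_n)$.*

*Proof.* By Theorem 3.1(a) we may assume $\beta\ge1/2$. Let $S_j$, $j\ge0$, consist of the continuous piecewise polynomials of degree at most $r$ on $2^j$ equal intervals. Scaling and piecewise Lagrange interpolation give

$$\|u'\|\le C2^j\|u\|,\qquad|u(0)|\le C2^{j/2}\|u\|,\qquad\|f-P_{S_j}f\|\le C2^{-jr}\tag{4.1}$$

for $u\in S_j$ and $f\in\mathcal B^r$. Put $S_{-1}=\{0\}$. In each space $S_j\ominus S_{j-1}$, choose an orthonormal basis whose elements all vanish at $0$, except possibly one element $\phi_j$. Then $|\langle f,\phi_j\rangle|\le C2^{-jr}$.

Take $N=2^M$ with $N^{-2r}\asymp\epsilon_n$, and fix $\kappa\in(2r-2,2r-1)$ with $\kappa(2\beta-1)\ne1$. Let $\chi_a(y):=(1-y/a)_+$. In the resulting basis of $S_M$, replace each $\phi_j$ by

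$$\tilde\phi_j:=\phi_j-\phi_j(0)\chi_{h_j},\qquad h_j:=N^{-2r}2^{j\kappa}\le2^{-j}.$$

Let $V_n$ be the span of the modified system. We have

$$\sum_{j\le M}\|\tilde\phi_j-\phi_j\|^2\le C\sum_{j\le M}2^jh_j\le CN^{1+\kappa-2r}\to0,$$

so (2.6) applies with $\lambda=1/4$ for large $n$. Replacing $\phi_j$ by $\tilde\phi_j$ in the expansion of $P_{S_M}f$ shows that

$$\|f-P_{V_n}f\|\le CN^{-r}+C\sum_{j\le M}2^{-jr}(2^jh_j)^{1/2}\le CN^{-r}.\tag{4.2}$$

By (2.8) and (4.1), the unmodified elements contribute $O(N^{2\beta+1})$ to the right side of (2.6). For the others, choose the integer $i\ge0$ with $a:=2^ih_j\in(2^{-j-1},2^{-j}]$, and write

$$\tilde\phi_j=\{\phi_j-\phi_j(0)\chi_a\}+\phi_j(0)\sum_{l=0}^{i-1}(\chi_{2^{l+1}h_j}-\chi_{2^lh_j}).$$

By (2.8), the image under $T$ of the term in braces has norm at most $C2^{j\beta}$, and $\|T(\chi_{2b}-\chi_b)\|\le Cb^{1/2-\beta}$.

If $\beta=1/2$, then $i\le C\log n$ gives $\tau(V_n)\le C(N^2+N\log^2n)\le CN^2$. If $\beta>1/2$, then

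$$\tau(V_n)\le CN^{2\beta+1}+C\sum_{j\le M}2^jh_j^{1-2\beta}.$$

The last sum is geometric with ratio different from $1$, so it is bounded by a constant times its first plus its last term. The first term is $O(\epsilon_n^{1-2\beta})$. The last is $N^{1+(2r-\kappa)(2\beta-1)}\le N^{4\beta-1}\le N^{2\beta+1}$.

The definition of $\epsilon_n$ implies $N^{2\beta+1}\le Cn\epsilon_n$ and $\epsilon_n^{1-2\beta}\le n\epsilon_n$. In both cases, therefore, $\tau(V_n)\le Cn\epsilon_n$. Now use (2.4) and (4.2). ∎

**Theorem 4.2.** *Let the infima below run over all finite-dimensional $V\subset\mathcal D$. If $\alpha<1/2$ and $f$ is continuous with $f_*\ne0$, then for all large $n$*

$$\inf_VE\|\hat f_V-f\|^2\ge cn^{-1/(2\beta)}.\tag{4.3}$$

*For every $0<\alpha<1$ and $r\in\mathbb N$,*

$$\inf_V\sup_{f\in\mathcal B^r}E\|\hat f_V-f\|^2\asymp\epsilon_n.\tag{4.4}$$

*Proof.* Let $R$ be the MISE of $\hat f_V$, and put $u=P_Vf$. By (2.4) and (2.5), $\|f-u\|^2\le R$ and $\|Tu\|^2\le nR\|f\|^2/\sigma^2$. With $p=h^{-1}1_{[0,h]}$ and $h=n^{-1/(2\beta)}$, (2.7) gives

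$$|\langle f,p\rangle|\le h^{-1/2}\sqrt R+Ch^{\beta-1/2}\sqrt{nR}\le C\sqrt{R/h}.$$

The left side tends to $|f_*|$, which proves (4.3).

In view of Theorem 4.1 and of (4.3) with $f\equiv1$, it remains to prove the lower bound $c\psi_n$ in (4.4). Let $\varphi_i(y)=\sqrt2\cos(\pi iy)$ for $N<i\le2N$. Every $\varphi$ in the span of these functions satisfies $\|I^1\varphi\|\le\|\varphi\|/N$. Applying (2.8) to $I^1\varphi$ with $\mu=1-\beta$ gives $\|I^\beta\varphi\|\le CN^{-\beta}\|\varphi\|$. Reflection about $1/2$ preserves the span and turns $I^\beta$ into $K$, so the same bound holds for $\|K\varphi\|$.

Since $\langle e,\varphi\rangle=\langle Te,K\varphi\rangle$ for $e\in\mathcal D$, we obtain $\sum_i\langle e,\varphi_i\rangle^2\le CN^{-2\beta}\|Te\|^2$. Summing over an orthonormal basis of $V$ yields

$$\sum_i\|P_V\varphi_i\|^2\le CN^{-2\beta}\tau(V).$$

If every term on the left exceeds $1/2$, then $\tau(V)\ge cN^{2\beta+1}$. Otherwise one of the inputs $2^{-1/2}(2\pi N)^{-r}\varphi_i\in\mathcal B^r$ has squared bias at least $cN^{-2r}$. Use (2.4) with $N\asymp n^{1/(2r+2\beta+1)}$. ∎

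The remaining loss disappears if the functions that are inverted may differ from the functions in which the estimator is expanded. The following routine construction is a version of the mollifier method of Louis and Maass [11]. We include it to show that the lower bounds reflect a limitation of the method and not of the data.

Let $\varphi_1,\dots,\varphi_r$ now be an orthonormal basis of the polynomials of degree less than $r$ on $[0,1]$. Their Gram matrix for the weight $y(1-y)$ is nonsingular. Hence there are polynomials $\tilde\varphi_i$, vanishing at $0$ and $1$, with $\langle\tilde\varphi_i,\varphi_j\rangle=\delta_{ij}$. Transfer both families, preserving norms, to each of $N$ equal subintervals $J$ of $[0,1]$, and set

$$\check f:=\sum_J\sum_{i=1}^rZ(\tilde\varphi_{i,J})\,\varphi_{i,J}.\tag{4.5}$$

On each $J$, the map $f\mapsto E\check f$ reproduces polynomials of degree less than $r$, and its norm on $L^2(J)$ does not depend on $J$ or $N$. The squared bias on $\mathcal B^r$ is therefore $O(N^{-2r})$. By (2.8), $\|T\tilde\varphi_{i,J}\|\le CN^\beta$, so the integrated variance is $O(N^{2\beta+1}/n)$. This proves the following result.

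**Theorem 4.3.** *For $0<\alpha<1$ and $r\in\mathbb N$, the estimator (4.5) with $N\asymp n^{1/(2r+2\beta+1)}$ has MISE $O(\psi_n)$ uniformly on $\mathcal B^r$.*

**Remark 4.1.** For $\alpha<1/2$, the three rates in the table are all different exactly when $r>(3-2\alpha)/(2-4\alpha)$. For example, with $\alpha=1/4$ and $r=5$, the best fixed basis gives $n^{-2/5}$, the best varying orthonormal system gives $n^{-2/3}$, and (4.5) gives $n^{-4/5}$.

**Remark 4.2.** We have not determined the best constant in Theorem 3.3(a). Our lower bounds concern the MISE, as in [6], and say nothing about rates in probability. They cover the threshold rules of Remark 3.2, but not arbitrary data-driven choices of the system or of the retained terms.

## REFERENCES

1. B. K. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.* **24** (1993), 246–262.
2. D. L. Donoho, Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition, *Appl. Comput. Harmon. Anal.* **2** (1995), 101–126.
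3. D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, *Biometrika* **81** (1994), 425–455.
4. A. Ebner, J. Frikel, D. Lorenz, J. Schwab, and M. Haltmeier, Regularization of inverse problems by filtered diagonal frame decomposition, arXiv:2008.06219.
5. H. W. Engl, M. Hanke, and A. Neubauer, "Regularization of Inverse Problems," Kluwer, Dordrecht, 1996.
6. J. Garza, P. Hall, and F. H. Ruymgaart, A new method of solving noisy Abel-type equations, *J. Math. Anal. Appl.* **257** (2001), 403–419.
7. R. Gorenflo and M. Yamamoto, Operator theoretic treatment of linear Abel integral equations of first kind, *Japan J. Indust. Appl. Math.* **16** (1999), 137–161.
8. P. Hall, R. Paige, and F. H. Ruymgaart, Using wavelet methods to solve noisy Abel-type equations with discontinuous inputs, *J. Multivariate Anal.* **86** (2003), 72–96.
9. G. H. Hardy, J. E. Littlewood, and G. Pólya, "Inequalities," 2nd ed., Cambridge Univ. Press, Cambridge, 1952.
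10. T. Hohage and F. Weidling, Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods, *SIAM J. Numer. Anal.* **55** (2017), 598–620.
11. A. K. Louis and P. Maass, A mollifier method for linear operator equations of the first kind, *Inverse Problems* **6** (1990), 427–440.
12. A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, *SIAM J. Numer. Anal.* **34** (1997), 517–527.
13. M. Pensky, Solution of linear ill-posed problems using overcomplete dictionaries, *Ann. Statist.* **44** (2016), 1739–1764; section numbers refer to arXiv:1408.3386.
14. J. Rice and M. Rosenblatt, Smoothing splines: Regression, derivatives and deconvolution, *Ann. Statist.* **11** (1983), 141–156.
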